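# Cache-Size Thresholds for Competitive Wireless Edge Caching under Arbitrary Requests and Bounded Channel Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a wireless edge that caches $B$ unit-size contents and simultaneously serves all outstanding requests for them, with no statistical assumptions. Arrivals, service requirements and channel rates form an arbitrary unknown trace, fixed in advance, in which each request's rate fluctuates by at most a factor $\kappa$. Fetching a content is instantaneous and costs $c>0$. We compare total latency plus fetch cost with that of a clairvoyant cache of size $b$. One randomized policy, which observes only arrivals and departures, has a bounded competitive ratio whenever $B>\max\{\kappa,2\}b$. For sufficiently large catalogs, no online policy has a bounded ratio if $B\le\kappa b$ or $B<2b$. This leaves only the case $B=2b$ with $\kappa<2$. If an additive term proportional to $c$ per request is allowed, the threshold drops to $\kappa b$. The policy then has ratio $O(\kappa/\varepsilon^2)$ whenever $\kappa b\le(1-\varepsilon)B$, and the order $\varepsilon^{-2}$ is optimal for every fixed $\kappa$.

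**Index Terms**—Wireless Edge Caching, Competitive Analysis, Resource Augmentation, Broadcast Scheduling, Unreliable Channels

## I. Introduction

A cache at the wireless edge does not finish a request at the moment of a hit. Delivery over an unreliable channel takes time, and the content must stay cached during that time. All users waiting for one content can share the transmission. A caching policy must therefore decide which contents to hold and for how long, without knowing how much longer any user needs.

Xiong, Wang, Li and Singh [1] modeled this problem as a restless bandit with Poisson requests and exponential delivery times. They stressed that request rates and channel conditions are unknown and change over time, and proposed to learn Whittle indices. Their finite-time analysis concerns the error of the learned parameters in a fixed model. Latency on real traces is evaluated by simulation.

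In this work we ask: *when can an online cache guarantee, on every request and channel trace, a cost comparable to that of a cache that knows the trace in advance?* As in classical paging [2], the online cache has $B$ slots and the benchmark has $b$. We also charge for fetches, since they use the backhaul.

### A. A Model-Free Policy for Wireless Edge Caching

In Section IV we design a policy called `Lease-and-Sample`. Like the Whittle index policy, it uses a price for cache space. It computes this price from the current backlog and estimates no rates. Contents whose new requests have aged enough receive temporary leases. The other slots are sampled in favor of contents with recent outstanding requests.

In Section V we prove that its expected latency plus fetch cost is at most $200\kappa/\varepsilon^2$ times the benchmark's whenever $\max\{\kappa,2\}b\le(1-\varepsilon)B$. Here $\kappa$ bounds the fluctuation of each request's channel rate. The ratio does not depend on the catalog, the load, the horizon, or the differences between users. With an additive term proportional to the fetch cost per request, $\kappa b\le(1-\varepsilon)B$ suffices.

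### B. Two Thresholds for the Cache Size

In Section VI we show that neither threshold can be lowered for large catalogs. Channel fluctuations force $B>\kappa b$, and the ratio must grow quadratically as this threshold is approached.

The second threshold is less expected. *With any positive fetch cost, a bounded ratio requires at least twice the benchmark's cache, even if the channels are constant.* Classical paging has a bounded ratio for every $B\ge b$, so the factor two comes from combining fetch costs with unknown service requirements. At negligible cost, the benchmark can finish requests for $b$ contents on many different time scales. The online cache must then catch up on each scale while also holding the $b$ contents that the benchmark has moved on to.

## II. Related Work

To our knowledge, no competitive guarantee was known for caching with shared service, unknown request-specific service requirements and fetch costs. We review the two closest areas.

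**Content Caching.** Sleator and Tarjan [2] proved the ratio $B/(B-b+1)$ for paging, and Young [3] extended it to general files. Paging with delay has an $O(B)$-competitive algorithm [4] and, on $M$ pages, an $O(\log B\log M)$-competitive one [5]; see [6] for a recent variant. In these models, a request is complete as soon as its page is cached. Work on delayed hits [7] models the duration of a fetch, and regret bounds such as [8] use a static benchmark. The restless bandit approach [1], [9] models delivery times but assumes fixed transition laws.

**Broadcast and Flow-Time Scheduling.** Latency in broadcast scheduling has been studied with a faster online channel [10], [11]. Im and Moseley [12], and then Bansal, Krishnaswamy and Nagarajan [13], obtained ratios polynomial in $1/\varepsilon$ with speed $1+\varepsilon$. These are the closest earlier results. They concern one reliable channel, known page sizes and free switching. Extra machines [14] and preemption overhead [15] have been studied for jobs that do not share service.

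We borrow several ideas. Favoring the latest arrivals is due to Edmonds and Pruhs [16], and was applied to broadcasting in [13]. Charging rent comes from [3], and our rule for starting a lease is the acknowledgment rule of [17]. Repeating requests to make earlier service useless goes back to broadcast lower bounds [10], [11].

## III. System Model and Problem Formulation

### A. System Model

**Requests and Channels.** A *trace* is a finite set of $N\ge1$ requests. Request $i$ has an arrival time $r_i$, a content $m_i$, a service requirement $X_i>0$, and a measurable channel rate $\nu_i(t)$. Simultaneous arrivals are allowed. The trace has *spread* at most $\kappa\ge1$ if there are numbers $\underline\nu_i>0$ with
$$\underline\nu_i\le\nu_i(t)\le\kappa\,\underline\nu_i\qquad\text{for all } i,t.$$
The numbers $X_i$ and $\underline\nu_i$ may differ arbitrarily between requests.

**Actions.** A *schedule with $B$ slots* specifies $A_{m,t}\in\{0,1\}$ with $\sum_mA_{m,t}\le B$. It is right-continuous, has finitely many jumps, and starts empty at a time before the first arrival. Each jump of $A_{m,t}$ from $0$ to $1$ is a *fetch*. A maximal interval on which $A_{m,t}=1$ is a *stay* of $m$.

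**Delivery.** Request $i$ completes at the first time $C_i$ with
$$\int_{r_i}^{C_i}\nu_i(t)A_{m_i,t}\,dt=X_i,$$
and is *outstanding* on $[r_i,C_i)$. Let $S_t$ be the total number of outstanding requests.

The model of [1], with untruncated queues, is the case of Poisson arrivals, independent unit exponential $X_i$, and constant content-dependent rates. It has $\kappa=1$.

### B. Problem Formulation

The total latency is $L=\sum_i(C_i-r_i)=\int S_t\,dt$. With $F$ fetches, the cost is $L+cF$, where $c>0$.

An online policy observes only arrivals, with their contents, and completions. It may randomize, and the trace does not depend on its random choices. The *benchmark* is any schedule $A^*$ with $b\ge1$ slots that completes all requests. It may be chosen with full knowledge of the trace. We write $C_i^*$, $L^*$ and $F^*$ for its completion times, latency and number of fetches.

A policy has a *bounded ratio* if $\mathbb E[L+cF]/(L^*+cF^*)$ is bounded over all traces of spread at most $\kappa$ and all benchmarks. The catalog size is unrestricted.

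## IV. The Lease-and-Sample Policy

Fix $\varepsilon\in(0,1)$ and put
$$\eta=\varepsilon/6,\qquad s=\lfloor\eta B\rfloor,\qquad B'=B-s.$$

### A. Leases

While content $m$ is not leased, its *batch* consists of its requests that arrived since its last lease ended, or since the start. The age of the batch at time $t$ is $\sum_i(t-r_i)$, summed over all its requests, including completed ones. When the age reaches $c$, the content receives a *lease*. The lease ends once it has paid a total rent of at least $c/\eta$.

### B. Price and Sampling

Number all outstanding requests $1,2,\dots$ from oldest to newest, with a fixed rule for ties. For a cutoff $R>0$, give request number $k$ the *weight* $\min\{1,(k-R)^+\}$. Let $f_m(R)$ be the total weight of the requests for $m$, and put
$$x_m(R)=\min\Big\{1,\frac{Bf_m(R)}{\eta R}\Big\}.\tag{1}$$
The policy runs in rounds, starting before the first arrival.

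**Algorithm 1: One round of `Lease-and-Sample`**

1. Let $\mathcal H$ be the set of leased contents.
2. If $|\mathcal H|\ge B'$, this is a *flash round*. It takes no time and has rent $\rho=c$. Go to Step 6.
3. Otherwise the round is *ordinary*. Put $n=B'-|\mathcal H|$.
   - If at most $n$ unleased contents have outstanding requests, select them all and set $R=0$.
   - Otherwise choose $R>0$ with $\sum_{m\notin\mathcal H}x_m(R)=n$. Select $n$ distinct unleased contents at random, including each $m$ with probability $x_m(R)$.
4. Cache $\mathcal H$ and the selected contents. Add the first $s$ contents that receive leases during the round.
5. Put $W=R/B$. End the round after time $c/W$ or at its $(s+1)$-th new lease, whichever comes first. If its duration is $d$, its rent is $\rho=Wd$. If $W=0$, there is no time limit and $\rho=0$.
6. Each lease in $\mathcal H$ pays $\rho$. End the leases that have now paid at least $c/\eta$ in total.

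At any instant, arrivals and completions are processed first. Simultaneous leases are granted one at a time, so an ordinary round may have duration zero.

The cutoff in Step 3 exists because the sum is continuous in $R$, exceeds $n$ for $R\le1/2$, and vanishes for $R\ge S_t$. In particular, a positive cutoff satisfies
$$1/2<R<S_t\le N.\tag{2}$$
Systematic sampling [18] realizes the required probabilities. The cache never holds more than $B'+s=B$ contents, and $|\mathcal H|\le B$ in every round.

## V. Performance Analysis

All proofs are given in the appendices.

**Theorem 1.** *Let $c>0$ and $\varepsilon\in(0,1)$. For every trace of spread at most $\kappa$ and every benchmark with $b$ slots, `Lease-and-Sample` satisfies*
$$\mathbb E[L+cF]\le\frac{200\kappa}{\varepsilon^2}\,(L^*+cK)\tag{3}$$
*in each of the following cases:*

- *(a) $\max\{\kappa,2\}\,b\le(1-\varepsilon)B$ and $K=F^*$;*
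- *(b) $\kappa b\le(1-\varepsilon)B$ and $K=N$;*
- *(c) $\kappa b\le(1-\varepsilon)B$ and $K=(1+\ln N)F^*$.*

The policy uses neither $b$ nor $\kappa$, so it satisfies all applicable bounds at once. We have not optimized the constant.

**Remark 1.** If fetches are free, as in [1], then $c$ is a tuning parameter and can be arbitrarily small. Dividing case (b) by $N$ bounds the average latency by $200\kappa\varepsilon^{-2}(L^*/N+c)$. For a random trace, (3) applies to each realization. It therefore also compares the policy with every model-based policy that has $b$ slots, including the optimal one.

**Remark 2.** Consider a deterministic policy that changes the cache only when a queue length changes, such as the Whittle index policy. Release one request for each of $M$ contents at the same time, with unit rates. Give requirement $T$ to the requests that it chooses to serve and negligible requirements to the others. Its latency is at least $MT$, whereas a single slot achieves cost at most $B^2T+o(T)$ as $T\to\infty$. Its ratio is thus at least $M/B^2$.

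## VI. Lower Bounds

The first lower bound concerns channel fluctuations and the dependence on $\varepsilon$.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds. Let $c>0$, $0<\varepsilon\le1/20$ and $\kappa b\ge(1-\varepsilon)B$. For every randomized online policy, there are a trace of spread at most $\kappa$ and a benchmark with $b$ slots such that*
$$\mathbb E[L]\ge\frac{c_0}{\kappa\varepsilon^2}\,(L^*+cK)$$
*for all three choices of $K$ in Theorem 1. This holds even if the policy sees the requirement and the current rate of every outstanding request.*

For fixed $\kappa$, the order $\varepsilon^{-2}$ is therefore optimal in cases (b) and (c), and in case (a) when $\kappa\ge2$. The second lower bound concerns fetch costs.

**Theorem 3.** *Let $c>0$ and $B<2b$. For every randomized online policy and every $C\ge2$, there are a trace with unit rates on at most $4Bb+b$ contents and a benchmark with $b$ slots such that*
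$$L^*+cF^*\le(4Bb+b+1)\,c\qquad\text{and}\qquad\mathbb E[L+cF]>Cc.$$
*For fixed $B$ and $b$, the trace has $\ln N=O(C^2\ln C)$.*

**Corollary 1.** *Let $c>0$. A bounded ratio is achievable if $B>\max\{\kappa,2\}b$. It is not achievable if $B\le\kappa b$ or $B<2b$.*

Indeed, the first claim is Theorem 1(a). If $B\le\kappa b$, Theorem 2 applies with arbitrarily small $\varepsilon$. If $B<2b$, Theorem 3 applies.

**Remark 3.** Between the two thresholds, the ratio grows slowly. For fixed parameters with $\kappa b<B<2b$, Theorems 1(c) and 3 place the best ratio on traces with at most $N$ requests between $\Omega(\sqrt{\ln N/\ln\ln N})$ and $O(\ln N)$.

## VII. Conclusion

For unit-size contents with a common fetch cost, we determined how much cache an online wireless edge needs to compete with a clairvoyant one, except when $B=2b$ and $\kappa<2$. Channel fluctuations require a factor $\kappa$, fetch costs require a factor two, and any factor exceeding both suffices. The guarantee is a constant factor and does not imply asymptotic optimality in a stationary model. The boundary case, the gap in Remark 3, and content-dependent fetch costs are not resolved here.

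## Appendix A: Proof of Theorem 1

We bound the policy's cost by the total rent, and then bound the total rent by the benchmark's cost.

First, the number of rounds is bounded in terms of the trace and the parameters. There are at most $N$ leases, which bounds the number of flash rounds and of rounds ended by a lease. By (2), a round ended by its time limit lasts at least $cB/N$. Such a round either completes a request or serves one throughout, and request $i$ needs at most $X_i/\underline\nu_i$ service time. Hence there is a last round. It has $W=0$, lasts forever, and completes all remaining requests.

Let round $j$ have start $t_j$, duration $d_j$, price $W_j$ and rent $\rho_j\le c$. Let $R_t$ be the cutoff in force at time $t$, and define
$$\Lambda=\sum_j\rho_j,\qquad P_t=\max\{S_t,R_t\}.$$
Let $\Lambda_0$ be the total rent of the flash rounds, so that $\int R_t\,dt=B(\Lambda-\Lambda_0)$.

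**Lemma 1.** *On every run,*
$$\int P_t\,dt+B\Lambda_0\le(1+2\eta)B\Lambda+cK+\kappa L^*,\tag{4}$$
$$cF\le(2+\eta)B\Lambda+(1+1/\eta)cK.\tag{5}$$

*Proof.* Let $G$ be the number of leases. Together they pay at most $B\Lambda$, and each lease that ends has paid at least $c/\eta$. At most one lease per requested content never ends, and the number of requested contents is at most $\min\{N,F^*\}\le K$. Hence
$$cG\le\eta B\Lambda+cK.\tag{6}$$

Divide the requests outstanding at time $t$ into three classes.

1. *The content is cached.* Request $i$ spends at most $X_i/\underline\nu_i\le\kappa(C_i^*-r_i)$ time in this class. The class contributes at most $\kappa L^*$ to $\int S_t\,dt$.
2. *The content is not cached, and the request arrived after the current round began.* Leases end only between rounds, so this request is in a batch. Every batch produces a lease at age $c$. The class contributes at most $cG$.
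3. *The content is not cached, and the request was outstanding when the round began.* Then $R=R_t>0$, and the content was unleased with $x_m(R)<1$. By (1), such contents had total weight at most $\eta R$. The sum of one minus the weight, over all requests, was $R$. So the class has at most $(1+\eta)R_t$ members.

Both $S_t$ and $R_t$ are at most $(1+\eta)R_t$ plus the sizes of the first two classes. Integrating and using (6) gives (4).

At most $\Lambda/c$ rounds end by their time limit, and at most $G/(s+1)\le G/(\eta B)$ end by a lease. The first round fetches nothing at its start, and every later ordinary round fetches at most $B$ contents at its start. There are at most $G$ other fetches. Thus $cF\le B\Lambda+(1+1/\eta)cG$, and (6) gives (5). ∎

A *tenancy* is a pair $(j,m)$ such that $\rho_j>0$ and $m$ is either leased at the start of round $j$ or selected in it. Its *value* is $\rho_j$. Each round with positive rent has at least $B'$ tenancies, so their total value is at least $(1-\eta)B\Lambda$.

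To compare the service that the two schedules give to content $m$, define
$$Z_m(t)=\int_{-\infty}^t\big[\kappa A^*_{m,u}(1-A_{m,u})-A_{m,u}(1-A^*_{m,u})\big]\,du.$$
This function is non-decreasing during the benchmark's stays and non-increasing during the policy's stays. If $C_i^*\le t<C_i$, then $\int_{r_i}^t\nu_i(u)(A^*_{m_i,u}-A_{m_i,u})\,du>0$. The spread bound therefore gives
$$C_i^*\le t<C_i\quad\Longrightarrow\quad Z_{m_i}(t)>Z_{m_i}(r_i).\tag{7}$$
For a benchmark stay $\sigma=[a,e)$ of $m$, let $t_\sigma$ be the first time $t\ge e$ with $Z_m(t)\le Z_m(a)$, if there is one.

A *witness* for a selected tenancy $(j,m)$ is a request $i$ for $m$ that has positive weight at $t_j$ and satisfies $C_i^*\le t_j+d_j$. We discard the following tenancies.

- **Type I:** leased tenancies for which the benchmark lacks $m$ at some time in $[t_j,t_j+d_j)$, or at $t_j$ for a flash round.
- **Type II:** selected tenancies with no witness.
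- **Type III, case (b):** selected tenancies for which the policy completes a request for $m$ in $(t_j,t_j+d_j]$.
- **Type III, cases (a) and (c):** selected tenancies for which $(t_j,t_j+d_j)$ contains $a$, $e$ or $t_\sigma$ for some benchmark stay $\sigma=[a,e)$ of $m$.

**Lemma 2.** *The expected total value of the discarded tenancies is at most*
$$(1+1/\eta)(L^*+cK)+L^*/\eta+3cK.$$

*Proof.* Consider a lease of $m$ that has a Type I tenancy. Suppose its batch starts at $u$, and the lease starts at $v$ and ends at $z\le\infty$. If the benchmark never caches $m$ in $[u,v)$, the requests of the batch contribute at least $c$ to $L^*$. Otherwise the benchmark evicts $m$ in $(u,z]$. These intervals are disjoint for different leases of $m$. So the number of such leases is at most $\min\{N,L^*/c+F^*\}\le L^*/c+K$. Each pays at most $c/\eta+c$, which gives the first term.

For Type II, condition on the history before the sample of round $j$ is drawn. Batches count completed requests, so the times of new leases in this round do not depend on the sample. Hence $d_j$ is determined, and so is the set of contents with no witness. By (1), each such unleased content contributes expected value
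$$x_mW_jd_j\le f_md_j/\eta.$$
All its requests of positive weight are outstanding in the benchmark throughout the round. Summing over contents and rounds gives at most $L^*/\eta$.

Finally, there are at most $N$ tenancies of Type III in case (b), and at most $3F^*$ otherwise. Each has value at most $c$. ∎

The next lemma is where both thresholds arise.

**Lemma 3.** *On every run, the remaining tenancies have total value at most*
$$(1+\eta)(1-\varepsilon)\Big(\int P_t\,dt+B\Lambda_0\Big)+\frac{\kappa cK}{\eta}.$$

*Proof.* A flash round has at most $b$ remaining tenancies. Flash rounds thus contribute at most $b\Lambda_0\le(1-\varepsilon)B\Lambda_0$. We turn to ordinary rounds.

*Step 1: Decomposition by price.* For $w>0$, an *excursion* is a maximal interval $E=[\alpha,\beta)$ on which $P_t>Bw$. Every round of positive duration with $W_j>w$ lies in an excursion. Let $\tau(m,E)$ be the total duration of the remaining tenancies of $m$ that lie in $E$ and have $W_j>w$. The value to be bounded is
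$$\int_0^\infty\sum_E\sum_m\tau(m,E)\,dw,\qquad\text{and we have}\qquad\int_0^\infty\sum_E|E|\,dw=\frac1B\int P_t\,dt.\tag{8}$$

Any witness $i$ for one of these tenancies arrived within $E$. Indeed, its number $k$ at time $t_j$ exceeds $BW_j>Bw$, and requests $1,\dots,k$ were all outstanding throughout $[r_i,t_j]$.

*Step 2: Comparison within an excursion.* Put
$$Y(t)=Z_m(t)-\min_{u\in[\alpha,t]}Z_m(u).$$
Among the times counted in $\tau(m,E)$, call $t$ *wasted* if $A^*_{m,t}=0$ and $Y(t)=0$.

The function $Y$ is nonnegative and starts at zero. It increases only when the benchmark alone caches $m$, and then at rate $\kappa$. It decreases at rate $1$ whenever the policy alone caches $m$ and $Y>0$. So the total length of the latter times is at most $\kappa$ times that of the former. Adding the times when both schedules cache $m$ gives
$$\tau(m,E)\le\kappa\int_EA^*_{m,t}\,dt+\operatorname{waste}(m,E),\tag{9}$$
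where $\operatorname{waste}(m,E)$ is the measure of the wasted times.

*Step 3: Case (b).* A witness $i$ of a remaining tenancy is still outstanding at the end of the round. By (7), $Z_m(t_j+d_j)>Z_m(r_i)$. Since $Z_m$ is non-increasing during the round and $r_i\ge\alpha$, we have $Y>0$ throughout the round. Remaining leased tenancies have $A^*_m=1$ throughout. So nothing is wasted, and (9) gives $\sum_m\tau(m,E)\le\kappa b|E|$. Now (8) proves the lemma in this case.

*Step 4: Waste in cases (a) and (c).* We claim that if $\operatorname{waste}(m,E)>0$, then:

- the benchmark has a stay of $m$ that contains $\alpha$ and ends in $E$;
- all of this waste occurs in one round.

Take a remaining tenancy $(j,m)$ with positive waste. It is a selected tenancy. Since it is not of Type III, $A^*_m=0$ throughout the round. Its witness $i$ therefore satisfies $C_i^*\le t_j<C_i$. By (7),
$$Z_m(t_j)>z:=\min_{u\in[\alpha,t_j]}Z_m(u).$$
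The waste begins at the time $t'\in(t_j,t_j+d_j)$ at which $Z_m$ falls to $z$.

Let $u$ be the last time in $[\alpha,t_j]$ with $Z_m(u)=z$. Then $Z_m>z$ on $(u,t')$. Since $Z_m$ increases immediately after $u$, this time belongs to a benchmark stay $\sigma=[a,e)$, and $e\le t_j$. Monotonicity on $\sigma$ and the definition of $z$ give $Z_m(\max\{a,\alpha\})=z$. Hence $t'$ is the first time after $e$ at which $Z_m\le Z_m(\max\{a,\alpha\})$.

If $a\ge\alpha$, then $t'=t_\sigma$, and the tenancy would be of Type III. So $\sigma$ contains $\alpha$. Then $\sigma$, and with it $t'$, is determined by $m$ and $E$. This proves the claim.

The round in the claim lasts at most $c/W_j$. Using (2), we obtain
$$\operatorname{waste}(m,E)\le\frac{c}{\max\{w,1/(2B)\}}.\tag{10}$$

*Step 5: Case (c).* For each $w$, a stay ends in at most one excursion. By (2), only $w<N/B$ matters. Integrating (10), the waste contributes at most
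$$cF^*(1+\ln 2N)\le2cK\le\kappa cK/\eta.$$
The lemma follows from (8) and (9).

*Step 6: Case (a).* Call $E$ *long* if $w|E|\ge c/\eta$, and *short* otherwise. By Step 4, at most $b$ contents have waste in $E$. For a long excursion, (9) and (10) give
$$\sum_m\tau(m,E)\le\kappa b|E|+bc/w\le(\kappa+\eta)b|E|.$$

For a short excursion, set aside the contents that the benchmark caches at $\alpha$ or immediately before $\beta$. There are at most $2b$ of them, and each has $\tau(m,E)\le|E|$. Every other content has no waste, and each of its benchmark stays that meets $E$ is contained in $E$. Thus
$$\sum_m\tau(m,E)\le2b|E|+\kappa\sum_{\sigma\subseteq E}|\sigma|.$$
A stay $\sigma$ can be contained in a short excursion only if $w<c/(\eta|\sigma|)$. So the last term, summed over short excursions and integrated over $w$, is at most $\kappa cF^*/\eta$.

Finally, $\max\{\kappa+\eta,2\}\,b\le(1+\eta)(1-\varepsilon)B$, and (8) completes the proof. ∎

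**Proof of Theorem 1.** The total value of all tenancies is at least $(1-\eta)B\Lambda$. We bound it above using Lemmas 2 and 3 and inequality (4). Since $\varepsilon=6\eta$,
$$(1+\eta)(1-\varepsilon)\le1,\qquad(1+\eta)(1+2\eta)(1-\varepsilon)\le1-3\eta.$$
As $\Lambda$ is bounded, we may take expectations and rearrange:
$$2\eta B\,\mathbb E\Lambda\le\Big(\kappa+1+\frac2\eta\Big)L^*+\Big(5+\frac{\kappa+1}\eta\Big)cK\le\frac{3\kappa}\eta(L^*+cK).$$
Here we used $\eta\le1/6$. Since $L\le\int P_t\,dt$, Lemma 1 gives
$$\mathbb E[L+cF]\le(3+3\eta)B\,\mathbb E\Lambda+(2+1/\eta)cK+\kappa L^*\le\frac{5.5\,\kappa}{\eta^2}(L^*+cK).$$
Substituting $\eta=\varepsilon/6$ yields (3). ∎

## Appendix B: Proof of Theorem 2

Put
$$\mu=\kappa b,\qquad k=\lfloor1/(20\varepsilon)\rfloor,\qquad\varphi=1/k,\qquad a=\lceil2\kappa\rceil,\qquad J=\lceil a/\varepsilon\rceil.$$
Then $20\varepsilon\le\varphi\le\min\{1,40\varepsilon\}$, $a\le3\kappa$, and $B\le(1+2\varepsilon)\mu$. We build a random trace from independent pieces called probes, each with its own contents.

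**A probe** has parameters $D,\omega>0$. We measure time from its start. It has $2J$ steps of length $\delta=D/J$ and maintains a *pool* of $akb$ contents.

- At the start of each step, every pool content receives $q=\lceil\omega\kappa\delta/k\rceil$ requests, each with requirement $\delta/k$.
- A request has rate $1$ while its content is in the pool, and rate $1/\kappa$ otherwise.
- At the end of each step, $kb$ uniformly chosen pool contents *retire*: they leave permanently.
- At the end of each of the first $J$ steps, $b$ further uniformly chosen contents leave as *decoys*. They return $J$ steps later.
- Fresh contents fill the remaining vacancies. After time $2D$, the pool does not change.

We let the policy see the current pool. Before time $D$, it cannot distinguish decoys from retired contents.

**Lemma 4.** *Suppose that $\omega\kappa\delta/k\ge1$.*

*(i) A benchmark can complete the probe by time $(2+\varepsilon)D$, with expected latency at most $24\kappa\varphi\omega\mu D^2$.*

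*(ii) Let $\bar p>0$, and let $p(t)\ge0$ be a deterministic function with $p(t)\ge\bar p$ on $[0,2D)$ and*
$$p(t)+\omega(t-2D)^+\ge(1+\varphi)\bar p\qquad\text{for }t\ge D.\tag{11}$$
*Let $U_t$ be the number of slots that the policy gives to the probe's contents, and let $L_{\rm pr}$ be the latency of the probe's requests. Then*
$$\mathbb E\Big[L_{\rm pr}+\int p(t)U_t\,dt\Big]\ge2(1+\varphi)\bar p\mu D.$$

*Proof.* (i) In each step, the benchmark serves the contents about to retire, $b$ at a time, for $\delta/k$ each. After time $2D$, it clears the pool in time $a\delta\le\varepsilon D$.

A pool content retires with probability $1/a$ in each step. So an outstanding request spends at most $a$ steps in the pool in expectation. Its content becomes a decoy with probability at most $a\cdot1/(ak)=\varphi$, which delays it by $D$. Its expected latency is thus at most $2a\delta+\varphi D\le2\varphi D$. The number of requests is $2Jakbq\le4a\omega\mu D\le12\kappa\omega\mu D$. This proves (i).

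(ii) We may assume that the policy completes all requests almost surely. A *final group* consists of the $q$ requests that a content receives in the step in which it retires. Define *work* on a group as $\kappa$ times the service it receives before completion. There are $2Jkb$ final groups, each needing work $\kappa\delta/k$, so the total work is $2\mu D$. It is performed in three ways.

1. *While the content is in the pool.* Given the policy's observations, the content retires in the current step with probability $1/a$. A unit of slot time yields expected work at most $\kappa/a\le1/(1+\varphi)$, at a price of at least $\bar p$.
2. *After the content has left, and before time $D$.* Given the observations, it has retired with probability $k/(k+1)=1/(1+\varphi)$. Again a unit of slot time yields expected work at most $1/(1+\varphi)$, at a price of at least $\bar p$.
3. *After the content has retired, at a time $t\ge D$.* A unit of work uses a unit of slot time, at price $p(t)$. A group completed at time $C$ has latency at least $q(C-2D)^+$. Since $q\ge\omega\kappa\delta/k$, we can charge a further $\omega(t-2D)^+$ of latency to each unit of its work performed at time $t$.

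By (11), work of each kind costs at least $(1+\varphi)\bar p$ per unit in expectation. This proves (ii). ∎

**Proof of Theorem 2.** Let $H=40k^2$. For constants $T,p_0>0$, put
$$T_h=\frac{T}{(2(1+\varphi))^h},\qquad D_h=\frac{\varphi T_h}{(1+\varphi)(2+\varepsilon)},\qquad p_h=(1+\varphi)^hp_0,\qquad V=p_0T.$$
Note that $2^hT_hp_h=V$.

A *block* of level $h<H$ has length $T_h$. It consists of an interval of length $(2+\varepsilon)D_h$, carrying a probe with $D=D_h$, followed by two blocks of level $h+1$. Blocks of level $H$ have length $T_H$ and are empty. The trace is one block of level $0$.

Define $p(t)=p_h$ on the first $D_h$ time units of each level-$h$ probe interval, and $p(t)=p_{h+1}$ on the rest of it. Put $p(t)=p_H$ on the empty blocks and $p(t)=0$ outside the level-$0$ block. Within a block of level $i<H$, we have $p(t)\ge p_{i+1}$ after its first $D_i$ time units.

*Choice of $\omega$.* Consider a level-$h$ probe starting at time $v$. For $i\le h$, let $e_i$ be the end of the level-$i$ block containing it, and put $\ell_i=e_i-v-2D_h$. For $t\ge v+D_h$,
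$$p_{h+1}-p(t)\le p_0\mathbf 1_{\{t\ge e_0\}}+\sum_{i=0}^h\varphi p_i\mathbf 1_{\{t\ge e_i\}}.$$
Hence the conditions of Lemma 4(ii) hold with $\bar p=p_h$ if this probe uses
$$\omega=\frac{p_0}{\ell_0}+\sum_{i=0}^h\frac{\varphi p_i}{\ell_i}.$$

The level-$i$ block contains $2^{h-i}$ probes of level $h$. If ours is the $j$-th from the end, then $\ell_i\ge jT_h/2$. So the average of $1/\ell_i$ over the level-$h$ probes is at most $(2/T_h)(h-i+1)2^{-(h-i)}$. Since $\sum_{r\ge0}(r+1)2^{-r}=4$, the average of $\omega$ at level $h$ is at most
$$\frac{2p_h}{T_h}\big(4\varphi+(h+1)2^{-h}\big).$$
The products $\omega\delta$ are proportional to $p_0$ and independent of $T$. Fix $p_0$ large enough that Lemma 4 applies to every probe.

*The benchmark.* The probe intervals are disjoint, so one benchmark can handle them all. By Lemma 4(i) and $D_h\le\varphi T_h/2$,
$$\mathbb EL^*\le12\kappa\mu\varphi^3V(4\varphi H+4)\le3840\,\kappa\varphi^2\mu V.\tag{12}$$

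*The policy.* Put $u=2^hp_hD_h$. This number is independent of $h$ and at least $\varphi V/5$. We have
$$\int p(t)\,dt\le Hu(2+\varphi+2\varepsilon)+V,\qquad(1+2\varepsilon)(2+\varphi+2\varepsilon)\le2+\tfrac32\varphi.$$
Sum Lemma 4(ii) over all probes. The policy uses at most $B\le(1+2\varepsilon)\mu$ slots at any time, so
$$\mathbb EL\ge2(1+\varphi)\mu Hu-B\int p(t)\,dt\ge\tfrac12\varphi\mu Hu-2\mu V\ge2\mu V.\tag{13}$$

The numbers $N$ and $F^*$ are bounded independently of $T$. Choose $T$ so large that $c(N+F^*)(1+\ln N)\le\kappa\varphi^2\mu V$ in every realization. By (12) and (13), some realization satisfies
$$\mathbb E[L]\ge\frac{2}{3841\,\kappa\varphi^2}\Big(L^*+c(N+F^*)(1+\ln N)\Big).$$
Since $\varphi\le40\varepsilon$, this proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Rescale time and requirements so that $c=1$. Put
$$\ell=\lceil4C\rceil,\qquad J=\ell^2,\qquad n=4Bb,\qquad g=4nJ,$$
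$$d_k=g^{-2k},\qquad q_k=g^{2k-1},\qquad\delta=d_J/(2n).$$
Thus $q_kd_k=1/g$, whereas $q_kd_{k-1}=g$. Let $\mathcal U$ and $\mathcal V$ be disjoint sets of $n$ and $b$ contents. All rates equal $1$.

**The traces.** The *reference trace* has consecutive stages $k=1,\dots,J$ of lengths $d_k$. At the start of stage $k$, each content in $\mathcal U$ receives $q_k$ requests with requirement $\delta$. Group the stages into $\ell$ *phases* of $\ell$ consecutive stages each.

For a phase $u$ and a set $\mathcal G\subseteq\mathcal U$ of size $b$, the trace $(u,\mathcal G)$ differs from the reference trace in three ways.

1. The stages stop at the end of phase $u$, at a time that we call $t_0$.
2. In each stage $k$ of phase $u$, the requests for contents in $\mathcal G$ have requirement $d_k$.
3. For each such $k$, every content in $\mathcal V$ receives $q_k$ requests with requirement $\delta$ at time $t_0+d_k/2$.

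Each trace has $N\le(n+b)Jg^{2J}$, which gives the stated bound on $\ln N$.

**The benchmark.** It caches $\mathcal G$ until $t_0$. It then serves each other content of $\mathcal U$ for time $\delta$, and finally caches $\mathcal V$, no later than $t_0+d_J/2$. This takes $n+b$ fetches.

A stage-$k$ request for $\mathcal U$ has latency at most $\sum_{i\ge k}d_i+n\delta\le2d_k$. These requests contribute at most $2nJ/g=1/2$. The requests for $\mathcal V$ contribute at most $b\delta\sum_kq_k\le1/2$. The total cost is at most $n+b+1$. The same bound holds for the reference trace, by serving all of $\mathcal U$ at the end.

**The policy.** If its expected cost on the reference trace exceeds $C$, we are done. Otherwise choose $u$ and $\mathcal G$ uniformly, independently of each other and of the policy's random choices.

On the reference trace, the policy fetches during phase $u$ with probability at most $C/\ell\le1/4$. If it does not fetch, it caches at most $B$ distinct contents during this phase. The set $\mathcal G$ meets these contents with probability at most $Bb/n=1/4$. So with probability at least $1/2$, no content of $\mathcal G$ is cached during phase $u$.

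On this event, run the policy on $(u,\mathcal G)$ with the same random choices. The modified requests receive no service, so the two runs have the same observations and actions before $t_0$.

For each stage $k$ of phase $u$, consider the interval
$$I_k=[\,t_0+d_k/2,\;t_0+d_{k-1}/2\,).$$
These $\ell$ intervals are disjoint. At the start of $I_k$, each of the $2b$ contents in $\mathcal G\cup\mathcal V$ has at least $q_k$ outstanding requests. For $\mathcal V$, these requests have just arrived. For $\mathcal G$, the stage-$k$ requests cannot complete before $t_0+d_k$.

If one of these contents is never cached during $I_k$, its requests accumulate latency at least
$$q_k(d_{k-1}-d_k)/2=(g-1/g)/2\ge1$$
in this interval. Otherwise $2b>B$ distinct contents are cached during $I_k$, so a fetch occurs in it. Either way, $I_k$ costs at least $1$.

The policy's expected cost is therefore at least $\ell/2>C$ on average over $(u,\mathcal G)$. Hence it exceeds $C$ on one of these traces. ∎
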